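\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\A{\mathcal{A}}
\def\Hh{\hat{H}}
\def\Op{O_{\P}}
\def\op{o_{\P}}

\begin{document}
\title{\bf A Short Proof of Asymptotic Normality for Single Index Models with Left-truncated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the limit theorem of Kong, Zhang and Dai (arXiv:1801.06319) for semiparametric least squares with a left-truncated response. One martingale identity shows that the errors of the $n$ Lynden-Bell weights have a sum of squares that is bounded in probability. The rest of the proof needs no Donsker classes, $U$-processes or earlier limit theorems for truncated data. The printed statement is false for general trimming sets, as we show by an example. We prove the correct expansion for all admissible trimming sets. It reduces to the claimed one, with the original moment and bandwidth conditions, under a condition that is also necessary apart from degenerate cases.
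\end{abstract}

{\bf Keywords}: Single index model, left-truncated data, Lynden-Bell weights, trimming, self-normalization

\section{Introduction}

The single index model relates a response $Y$ to a covariate $X\in\mathbb{R}^d$, $d\ge2$, by
\begin{equation}\label{model}
Y=g(\theta_0^TX)+\epsilon,\qquad \E(\epsilon\mid X)=0,
\end{equation}
where the link $g$ and the unit vector $\theta_0$ are unknown. Ichimura \cite{I} and H\"ardle et al.\ \cite{HHI} estimated $\theta_0$ by least squares, with a kernel smoother in place of $g$. Delecroix et al.\ \cite{DHP} treated general M-estimators. Lopez \cite{L} and Lopez et al.\ \cite{LPV} allowed the response to be censored.

Under left truncation, a unit is recorded only if $Y\ge T$ for an independent variable $T$. The usual tool is then the product-limit estimator of Lynden-Bell \cite{LB}; see Woodroofe \cite{W}, Keiding and Gill \cite{KG}, and Stute and Wang \cite{SW}. Kong, Zhang and Dai \cite{KZD} combined least squares with the weighted smoother of Ould-Sa\"{\i}d and Lemdani \cite{OL}. Their main result, Theorem 3.2, asserts an i.i.d.\ representation and asymptotic normality for the estimated index. Their argument, the only one we know, uses a covariate version of the theorem in \cite{SW}, the strong law of He and Yang \cite{HY}, the uniform kernel bounds of Einmahl and Mason \cite{EM}, and two theorems of Sherman \cite{S}. For its central step it refers to the empirical process proof in \cite{LPV}.

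Our proof uses none of these results. It rests on three observations.
\begin{enumerate}
\item The vector of errors in the weights has Euclidean length $\Op(1)$. The Cauchy--Schwarz inequality therefore carries each bound for i.i.d.\ sums over to the weighted sums, for all integrands at once.
\item Least squares needs the smoother to be accurate only in empirical mean square. A self-normalized inequality gives this under $\E Y^2<\infty$, without cutting off large responses.
\item The bandwidth condition of \cite{KZD} makes the random error of the smoother $\op(h^2)$. A crude comparison then places the estimator within $\op(h)$ of $\theta_0$, where the Hessian converges. Only the score at the single point $\theta_0$ has to be expanded.
\end{enumerate}

Several ingredients are known. The reverse-time martingale is standard for truncated data; see \cite{KG} and Wang et al.\ \cite{WYX}. The result closest to the first observation is due to Xiong \cite{X}. That paper bounds risk sets by conditioning on the responses, as we do, and proves mean square consistency of weighted scores, without a rate and under different tail conditions. The symmetrization in the second observation is classical; see Panchenko \cite{P}. Expanding the score and projecting a double sum is the scheme of \cite{I} and of Newey and McFadden \cite{NM}. Centring at the smoothed population curve also appears in Xu et al.\ \cite{XJCC}.

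Theorem 3.2 of \cite{KZD} cannot be proved verbatim. It contains some misprints and leaves some hypotheses implicit. More seriously, a fixed trimming set can produce a bias of order $h^2$, which exceeds $n^{-1/2}$. The importance of the form of the trimming is known from \cite{DHP} and \cite[Section 2.2.3]{LPV}. We prove an expansion that includes this bias and deduce the assertion of \cite{KZD} from it.

Section 2 fixes the notation and defines the estimator. Section 3 states the results and compares them with the printed ones. Section 4 gives two examples and Section 5 concludes. All proofs are in the Appendix.

\section{Preliminary}
\subsection{Background for left-truncated data}

Let $T$ be independent of $(X,Y)$, with $\alpha=\P(Y\ge T)>0$. Write $F$ and $G$ for the distribution functions of $Y$ and $T$, with support endpoints $a_F,b_F$ and $a_G,b_G$. Write $H$ for the law of $(X,Y)$. We condition on the number $n$ of recorded units and let $n\to\infty$. The observations $(U_i,V_i,W_i)$, $1\le i\le n$, are then i.i.d.\ with the law of $(X,Y,T)$ given $Y\ge T$.

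Put $\xi_i=(U_i,V_i)$, with law $H^*$ and empirical measure $H_n^*$. Generic points are $\xi=(u,v)$ and $\xi'=(u',v')$, and $H\varphi$ means $\int\varphi\,dH$. Then
\[
H(d\xi)=w(v)H^*(d\xi),\qquad w=\alpha/G .
\]
The risk function and its empirical version are
\[
C(t)=\P(W_1\le t\le V_1)=\alpha^{-1}G(t)[1-F(t)],\qquad C_n(t)=\frac1n\sum_{i=1}^nI(W_i\le t\le V_i).
\]
The Lynden-Bell estimator of $G$ is
\[
G_n(t)=\prod_{W_i>t}\Big(1-\frac1{nC_n(W_i)}\Big).
\]

\subsection{Estimators}

Let $K$ be a kernel, $h=h_n$ a bandwidth, and $\kappa_\theta(u,u')=h^{-1}K(\theta^T(u-u')/h)$. Let $J$ be the indicator of a Borel subset $\A$ of the support of $X$. Following \cite{KZD}, set
\[
\hat g_\theta(u)=\frac{\sum_iV_i\,\kappa_\theta(u,U_i)/G_n(V_i)}{\sum_i\kappa_\theta(u,U_i)/G_n(V_i)},
\]
and let $\hat\theta_n$ minimize $\sum_iJ(U_i)[V_i-\hat g_\theta(U_i)]^2/G_n(V_i)$ over unit vectors $\theta$. The criterion in \cite{KZD} has a further factor that does not depend on $\theta$. We are free to choose this factor, and we take
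\begin{equation}\label{weights}
\hat w_i=w(a_F)\frac{G_n(a_F)}{G_n(V_i)},\qquad
\Hh\varphi=\frac1n\sum_{i=1}^n\hat w_i\varphi(\xi_i),\qquad
M_n(\theta)=\Hh\big[J(v-\hat g_\theta)^2\big].
\end{equation}
The proofs show that these quantities are well defined with probability tending to one.

\begin{rem}
Since $M_n(\theta)=M_n(-\theta)$, we fix the sign by $\hat\theta_n^T\theta_0\ge0$. In \cite{KZD} the first nonzero coordinate is made positive. When the first coordinate of $\theta_0$ is positive, Theorem \ref{th1} shows that the two rules agree with probability tending to one. When it is zero, the rule of \cite{KZD} is discontinuous at $\theta_0$, and the results must be read up to sign.
\end{rem}

\section{Main Results}

Let $f_\theta$ be the density of $\theta^TX$, and define
\[
\phi_\theta(s)=f_\theta(s)\,\E(Y\mid\theta^TX=s),\qquad g_\theta(u)=\E(Y\mid\theta^TX=\theta^Tu).
\]
Thus $g_\theta(u)=(\phi_\theta/f_\theta)(\theta^Tu)$ where the denominator is positive. The symbol $\nabla$ always means differentiation in $\theta\in\mathbb{R}^d$. Put
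\[
S=\theta_0^TX,\quad f=f_{\theta_0},\quad m=g_{\theta_0},\quad \epsilon(\xi)=v-m(u),\quad D=\nabla g_\theta\big|_{\theta=\theta_0},\quad \Lambda=H[JDD^T].
\]
We keep the numbering of the conditions in \cite{KZD}. Their Donsker condition (C7) is not needed.
\begin{itemize}
\item[(C1)] $F$ and $G$ are continuous and $a_G<a_F$.
\item[(C2)] $\E Y^2<\infty$.
\item[(C3)] $X$ has compact support $\mathfrak X$.
\item[(C4)] For $|\theta|=1$ and $u\in\mathfrak X$, $g_\theta(u)$ is continuous and has two bounded continuous derivatives in $\theta$.
\item[(C5)] $K$ is a symmetric $C^2$ probability density vanishing outside $(-1,1)$, and $K''$ is Lipschitz.
\item[(C6)] $f_\theta$ and $\phi_\theta$ are $C^2$ on $\mathbb{R}$, with second derivatives bounded uniformly in $|\theta|=1$.
\item[(C8)] $nh^5/\log n\to\infty$ and $nh^7\to0$.
\item[(C9)] $\inf\{f_\theta(\theta^Tu):|\theta|=1,\ u\in\A\}>0$.
\item[(C10)] $H[J(g_\theta-m)^2]>0$ for all unit vectors $\theta\ne\pm\theta_0$, and $\Lambda$ has rank $d-1$.
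\end{itemize}
In \cite{KZD}, (C6) is worded as smoothness of the joint density of $(\theta^TX,Y)$, with no mention of uniform bounds. We state the form in which it is used there, in Lemma A.2, to get a uniform bias of order $h^2$. Conditions (C9) and (C10) are used in \cite{KZD} without being listed. The first is the stated purpose of the trimming. The second is needed to identify $\theta_0$ and to invert $\Lambda$.

\begin{theorem}\label{th1}
Under the conditions above, $\hat\theta_n-\theta_0=\op(h)$. In particular, $\hat\theta_n$ is consistent.
\end{theorem}

For $\varphi\in L^2(H)$ with $H\varphi=0$, define
\begin{align}
\Gamma(u,v,\varphi)&=\int_{\{y>v\}}[\varphi(u,v)-\varphi(x,y)]\,H(dx,dy),\label{Gamma}\\
\zeta_i(\varphi)&=\frac{\Gamma(U_i,V_i,\varphi)}{C(V_i)}-\int_{\{W_i\le v\le V_i\}}\frac{\Gamma(u,v,\varphi)}{C^2(v)}\,H^*(du,dv).\label{zeta}
\end{align}
Let $\Lambda^+$ be the Moore--Penrose inverse of $\Lambda$. Let $p(s)=\E[J(X)D(X)\mid S=s]$, with $p=0$ where $f=0$, and put
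\[
\psi=\epsilon JD,\qquad \tilde\psi=\epsilon\,[JD-p(\theta_0^Tu)].
\]
Finally, define the smoothed regression function and the deterministic bias by
\[
\bar g_\theta(u)=\frac{\E[Y\kappa_\theta(u,X)]}{\E[\kappa_\theta(u,X)]},\qquad
\beta_n=\Lambda^+H\big[J(m-\bar g_{\theta_0})\nabla\bar g_{\theta_0}\big].
\]

\begin{theorem}\label{th2}
Assume the conditions above.
\begin{itemize}
\item[(i)] We have $\beta_n=O(h^2)$ and
\begin{equation}\label{general}
\hat\theta_n-\theta_0=\beta_n+\frac1n\sum_{i=1}^n\Lambda^+\zeta_i(\tilde\psi)+\op(n^{-1/2}+|\beta_n|).
\end{equation}
\item[(ii)] Suppose that the trimming is balanced, in the sense that
\begin{equation}\label{bal}
\operatorname{Cov}(J(X),X\mid S)=0\quad\text{a.s.}
\end{equation}
Then $\tilde\psi=\psi$ a.e.\ and $\beta_n=O(h^{7/2})$. Consequently
\begin{equation}\label{claim}
\hat\theta_n-\theta_0=\frac1n\sum_{i=1}^n\Lambda^+\zeta_i(\psi)+\op(n^{-1/2}),
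\end{equation}
and $\sqrt n(\hat\theta_n-\theta_0)\overset{d}{\to}\mathcal N(0,\Lambda^+\Omega\Lambda^+)$ with $\Omega=\operatorname{Var}\zeta_1(\psi)$.
\item[(iii)] Conversely, if $\E(\epsilon^2\mid X)>0$ and $g'(S)\ne0$ a.s.\ on $\{X\in\A\}$, then \eqref{claim} implies \eqref{bal}.
\end{itemize}
\end{theorem}

\begin{rem}
The conclusion of part (ii) is Theorem 3.2 of \cite{KZD}, where it is asserted without \eqref{bal}. We have also corrected the printed formulas as follows.
\begin{itemize}
\item[(a)] The factor $\sqrt n$ is restored in the limit law, and $\Lambda$ is an expectation over $X$ rather than $U$.
\item[(b)] Since $g_{c\theta}=g_\theta$, we have $\theta_0^TD=0$, so $\Lambda$ is singular. The printed $\Lambda^{-1}$ is replaced by $\Lambda^+$, the inverse on $\theta_0^\perp$.
\item[(c)] The covariate is integrated out in \eqref{Gamma} and \eqref{zeta}, whereas the printed formulas hold it fixed. Without truncation, those formulas give $\zeta(\psi)=(Y-\E Y)JD$ instead of $\epsilon JD$.
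\end{itemize}
\end{rem}

\section{Examples}

Take $d=2$ and $\theta_0=(1,0)^T$. Let $X=(X_1,X_2)^T$ have density proportional to $\exp\{-1/(1-|x|^2)\}$ on the unit disc. Let $Y=X_1+\epsilon$, where $\epsilon$ is independent of $X$ and has a smooth symmetric density with compact support. Let $T$ be standard normal. By rotational symmetry, for unit $\theta$,
\[
f_\theta=f,\qquad g_\theta(u)=(\theta^T\theta_0)(\theta^Tu),\qquad D(u)=(0,u_2)^T .
\]
Here $f$ is smooth and positive on $(-1,1)$, and $f'<0$ on $(0,1)$. Take $K$ and $h$ as in (C5) and (C8), and let $\A$ be a closed disc inside the open unit disc. Then all our conditions hold, as do (C1)--(C8) in the wording of \cite{KZD}.

\medskip\noindent{\bf Model 1:} $\A$ is centred at the origin. The reflection $x_2\mapsto-x_2$ preserves $J$, $S$ and the law of $X$. Hence \eqref{bal} holds and $\sqrt n(\hat\theta_n-\theta_0)$ has a centred normal limit.

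\medskip\noindent{\bf Model 2:} $\A$ lies in the open positive quadrant. With $k_2=\int y^2K(y)\,dy$, Taylor's formula gives $m-\bar g_{\theta_0}=-k_2h^2(f'/f)(u_1)+o(h^2)$ uniformly on $\A$. Moreover $\nabla\bar g_{\theta_0}\to D$ by Lemma \ref{det}, and $n^{-1/2}=o(h^2)$. So \eqref{general} gives, for the second coordinate of $\hat\theta_n$,
\[
\frac{\hat\theta_{n,2}}{h^2}\to k_2\,\frac{\E[J(X)X_2\,|f'/f|(X_1)]}{\E[J(X)X_2^2]}>0\quad\text{in probability}.
\]
Thus $\sqrt n\,|\hat\theta_n-\theta_0|\to\infty$ in probability for every bandwidth allowed by (C8). The printed theorem fails here, whatever covariance matrix is used in it.

\section{Concluding Remarks}

Truncation enters the proof only through Proposition \ref{prop} and the boundedness of $w$ and $1/w$. The proposition needs no condition on the right tails of $F$ and $G$. Its proof is short because it makes full use of $a_G<a_F$; Stute and Wang \cite{SW} also cover $a_G=a_F$, which we do not. The requirement $nh^7\to0$ serves to discard $\beta_n$ in Theorem \ref{th2}(ii). Elsewhere it can be weakened to $h\log n\to0$.

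\appendix
\section{Appendix: Technical Proofs}

The letter $c$ denotes positive constants. Vector and matrix functions are treated coordinatewise. We discard events whose probability tends to zero without further comment.

\subsection{Representation of $\Hh\varphi$}

Put $a=a_F$ and $\gamma=G(a)>0$, so that $\alpha\le w\le\alpha/\gamma$ on $[a,\infty)$. The measure $\lambda(dt)=G(dt)/G(t)$ on $(a,\infty)$ is finite. Write $w_i=w(V_i)$, $\delta_i=\hat w_i-w_i$ and $q_\varphi(t)=H[\varphi\, I(v\ge t)]$.

\begin{prop}\label{prop}
Assume (C1). Then $\max_i|\delta_i|=\op(1)$ and
\begin{equation}\label{l2}
|\delta|^2=\sum_{i=1}^n(\hat w_i-w_i)^2=\Op(1).
\end{equation}
If $\varphi\in L^2(H)$ and $H\varphi=0$, then $\Hh\varphi=n^{-1}\sum_i\zeta_i(\varphi)+\op(n^{-1/2})$. The $\zeta_i(\varphi)$ are i.i.d.\ and centred, with
\begin{equation}\label{var}
\operatorname{Var}\zeta_1(\varphi)=H[w\varphi^2]+\int_a^{b_F}\frac{q_\varphi^2}{C}\,d\lambda<\infty .
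\end{equation}
\end{prop}

\begin{proof}
Given $\xi_1,\dots,\xi_n$, the $W_i$ are independent with distribution functions $G(t\wedge V_i)/G(V_i)$. Let $t$ run downwards from $\infty$ to $a$. All the $\xi_i$ are known at the start, and each $W_i$ is revealed when it is reached. On $(a,\infty)$ put
\[
B_i(dt)=I(W_i\in dt)-I(W_i\le t\le V_i)\lambda(dt),\qquad B=\sum_iB_i,\qquad R=nC_n .
\]
These are compensated counting processes, and $R$ is the number at risk. We use the standard isometry \cite[Chapter II]{ABGK}: for predictable $\chi$, the integral of $\chi$ against $B$ is a centred martingale with
\begin{equation}\label{iso}
\E\Big(\int\chi\,dB\Big)^2=\E\int\chi^2R\,d\lambda ,
\end{equation}
provided the right side is finite. We read $1/R$ as $0$ when $R=0$.

\emph{The identity.} Let $V_{(n)}=\max_iV_i$ and $Q=G_n/G$. On $[a,\infty)$, $Q$ is predictable and $0\le Q\le1/\gamma$. Since $G_n$ jumps by $G_n/R$ at each $W_i$, the product rule gives
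\begin{equation}\label{duh}
dQ=(Q/R)\,dB\qquad\text{on }(a,V_{(n)}].
\end{equation}
This holds also where $R(t)=0$. Indeed, the smallest $W_j>t$ then has $R(W_j)=1$, so $Q(t)=0$.

By Doob's inequality and \eqref{iso},
\[
\E\sup_{a\le t\le V_{(n)}}|Q(t)-Q(V_{(n)})|^2\le4\gamma^{-2}\int_a^{b_F}\E[1/R(t)]\,\lambda(dt).
\]
The right side tends to zero by dominated convergence, because $R(t)\sim\mathrm{Bin}(n,C(t))$ with $C(t)>0$. Also $Q(V_{(n)})=1/G(V_{(n)})\to Q_\infty:=1/G(b_F)$. Hence $Q\to Q_\infty$ uniformly on $[a,V_{(n)}]$, in probability. By \eqref{weights} and \eqref{duh},
\begin{equation}\label{delta}
\delta_i=-\frac{w_iZ_i}{Q(V_i)},\qquad Z_i=Q(V_i)-Q(a)=\int I(t\le V_i)\frac QR\,dB .
\end{equation}
In particular $\max_i|\delta_i|=\op(1)$.

\emph{The sum of squares.} Let $N(t)=\#\{i:V_i\ge t\}$. Given the $\xi_i$, the variable $R(t)$ stochastically dominates $\mathrm{Bin}(N(t),\gamma)$. Since $1/R\le2/(R+1)$ and $\E[1+\mathrm{Bin}(k,\gamma)]^{-1}\le[(k+1)\gamma]^{-1}$, we get $\E[N/R]\le2/\gamma$. So \eqref{iso} yields
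\[
\E\sum_iZ_i^2=\E\int Q^2\,\frac NR\,d\lambda\le2\gamma^{-3}\lambda(a,\infty),
\]
and \eqref{l2} follows from \eqref{delta}.

\emph{The representation.} We claim that, for every $\varphi\in L^2(H)$,
\begin{equation}\label{rep}
n^{-1/2}\sum_i\delta_i\varphi(\xi_i)+n^{-1/2}\int\frac{q_\varphi}C\,dB=\op(1).
\end{equation}
The first term is at most $|\delta|(H_n^*\varphi^2)^{1/2}$ in absolute value, and $\E H_n^*\varphi^2\le cH\varphi^2$. The second has variance $\int q_\varphi^2/C\,d\lambda\le cH\varphi^2$, because $q_\varphi^2\le(1-F)H\varphi^2$. By approximation in $L^2(H)$, we may therefore assume that $\varphi$ vanishes for $v>b$, for some $b<b_F$.

Put $q_n(t)=H_n^*[w\varphi I(v\ge t)]$. Replacing $Q(V_i)$ by $Q_\infty$ in \eqref{delta} changes the first term by $\op(1)$, by Cauchy--Schwarz. The left side of \eqref{rep} then becomes
\[
n^{-1/2}\int_{(a,b]}\chi_n\,dB,\qquad \chi_n=\frac{q_\varphi}C-\frac{q_nQ}{C_nQ_\infty}.
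\]
On $(a,b]$ the function $C$ is bounded away from zero, so $\sup|\chi_n|=\op(1)$ by the Glivenko--Cantelli theorem. Fix $\eta>0$. We may replace $\chi_n$ by the predictable process $\chi_nI(|\chi_n|\le\eta)$, after which the second moment is at most $\eta^2\lambda(a,\infty)$. This proves \eqref{rep}.

Now let $H\varphi=0$ and $\Phi=q_\varphi/(1-F)$, so that $\Phi=0$ on $(-\infty,a]$. We have $\Gamma/C=w(\varphi-\Phi)$, and the $v$-marginal of $\Gamma C^{-2}\,dH^*$ is $-w\,d\Phi$. Integrating by parts with $dw=-w\,d\lambda$ gives
\[
\zeta_i(\varphi)=w_i[\varphi(\xi_i)-\Phi(V_i)]+\int_{W_i\vee a}^{V_i}w\,d\Phi=w_i\varphi(\xi_i)-\int\frac{q_\varphi}C\,dB_i .
\]
Together with \eqref{rep}, this is the representation. The last integral is centred given $\xi_i$, so \eqref{iso} gives \eqref{var}.
\end{proof}

The next lemma says that $\Hh$ obeys the same bounds as an ordinary empirical measure.

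\begin{lem}\label{three}
Assume (C1) and (C2). The functions below are nonrandom and may depend on $n$.
\begin{itemize}
\item[(a)] $(\Hh-H)\varphi=\Op\big((H\varphi^2/n)^{1/2}\big)$.
\item[(b)] Let $\varphi_\tau\in L^2(H)$ be indexed by a subset of a fixed Euclidean ball, and suppose that $|\varphi_\tau-\varphi_{\tau'}|\le cn|\tau-\tau'|(1+|v|)$. Then, uniformly in $\tau$,
\[
|(\Hh-H)\varphi_\tau|^2\le\Op\Big(\frac{\log n}n\Big)\Big[(\Hh+H)\varphi_\tau^2+\frac1n\Big].
\]
\item[(c)] Suppose that $|k(\xi,\xi')|\le c_n(1+|v|)(1+|v'|)$ and $\int k(\xi,\xi')H(d\xi')=0$ for all $\xi$. With $\bar k(\xi')=\int k(\xi,\xi')H(d\xi)$,
\[
\iint k\,d\Hh\,d\Hh=\Hh\bar k+\Op(c_n/n).
\]
\end{itemize}
\end{lem}

\begin{proof}
By Cauchy--Schwarz, simultaneously for all $\varphi$,
\begin{equation}\label{cs}
|(\Hh-H)\varphi-(H_n^*-H^*)(w\varphi)|\le n^{-1/2}|\delta|\,(H_n^*\varphi^2)^{1/2}.
\end{equation}
Part (a) follows from \eqref{l2} and the inequalities of Chebyshev and Markov.

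(b) Fix $\chi\in L^2(H^*)$ and put $\sigma^2=(H_n^*+H^*)\chi^2$. We first show that, for $x>0$,
\begin{equation}\label{self}
\P\big\{\sqrt n\,|(H_n^*-H^*)\chi|>(x+2)\sigma\big\}\le4e^{-x^2/16}.
\end{equation}
Take an independent copy $(\xi_i')$ of the sample, with empirical measure $H_n'$. With probability at least $1/2$, both $n|(H_n'-H^*)\chi|^2$ and $H_n'\chi^2$ are at most $4H^*\chi^2$. If the event in \eqref{self} also occurs, then $d_i=\chi(\xi_i)-\chi(\xi_i')$ satisfy $|\sum d_i|>x\sqrt n\,\sigma$ and $\sum d_i^2\le8n\sigma^2$. The $d_i$ are independent and symmetric. Hoeffding's inequality \cite{H} for their signs gives $\P\{|\sum d_i|>y(\sum d_i^2)^{1/2}\}\le2e^{-y^2/2}$. Taking $y=x/\sqrt8$ proves \eqref{self}.

Apply \eqref{self} to $\chi=w\varphi_\tau$ for $\tau$ in an $n^{-2}$-net of polynomial size, with $x$ a large multiple of $\sqrt{\log n}$. Since $\hat w_i\ge\alpha/2$, we have $H_n^*+H^*\le c(\Hh+H)$. So the union bound and \eqref{cs} prove (b) on the net. Moving $\tau$ to its nearest net point changes both $(\Hh-H)\varphi_\tau$ and $[(\Hh+H)\varphi_\tau^2]^{1/2}$ by $\Op(1/n)$, uniformly.

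(c) Since $H\bar k=0$, part (a) gives $\Hh1\cdot\Hh\bar k=\Hh\bar k+\Op(c_n/n)$. Subtracting $\bar k$ from $k$, we may thus assume that $k$ has $H$-mean zero in each argument. The diagonal terms of the double sum contribute $\Op(c_n/n)$ by (C2).

Let $\mathbf k$ be the matrix with entries $k(\xi_i,\xi_j)I(i\ne j)$, with Frobenius norm $|\mathbf k|$, and let $\mathbf w=(w_i)$. Each of $\mathbf w^T\mathbf k\mathbf w$, $|\mathbf k\mathbf w|$, $|\mathbf k^T\mathbf w|$ and $|\mathbf k|$ has second moment $O(n^2c_n^2)$. Indeed, on expanding the squares, products of entries from different pairs $\{i,j\}$ have mean zero. Hence
\[
|(\mathbf w+\delta)^T\mathbf k(\mathbf w+\delta)|\le|\mathbf w^T\mathbf k\mathbf w|+|\delta|\big(|\mathbf k\mathbf w|+|\mathbf k^T\mathbf w|\big)+|\delta|^2|\mathbf k|=\Op(nc_n).
\]
Dividing by $n^2$ finishes the proof.
\end{proof}

\subsection{Difference between $g_\theta$ and $\hat g_\theta$}

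We let $\theta$ range over the shell $\Sigma=\{1/2\le|\theta|\le2\}$. By scaling, (C4), (C6) and (C9) hold there too. The functions $f_\theta$ and $\phi_\theta$ vanish outside a fixed interval, so they and their first derivatives are also uniformly bounded. By (C9), $g=\phi_{\theta_0}/f$ then has two bounded derivatives within a fixed distance of $\theta_0^T\A$.

Write $\bar g_\theta=\bar\phi_\theta/\bar f_\theta$, where $\bar f_\theta(u)=\E\kappa_\theta(u,X)$ and $\bar\phi_\theta(u)=\E[m(X)\kappa_\theta(u,X)]$. Let $I_\theta(u,u')$ be the indicator of $|\theta^T(u-u')|\le h$. For $j=0,1,2$,
\begin{equation}\label{ker}
|\nabla^j\kappa_\theta|\le ch^{-1-j}I_\theta,\qquad \E I_\theta(u,X)\le ch .
\end{equation}

\begin{lem}\label{det}
Uniformly in $u\in\A$ and $\theta\in\Sigma$, $\bar f_\theta$ is bounded away from zero for large $n$, and
\[
\bar g_\theta-g_\theta=O(h^2),\qquad |\nabla^j\bar f_\theta|+|\nabla^j\bar g_\theta|=O(h^{-j})\quad(j=0,1,2).
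\]
Uniformly in $u\in\A$ and $|\theta-\theta_0|\le h$,
\[
\nabla^2\bar g_\theta=O(h^{-1}),\qquad \nabla\bar g_\theta=D+O\big(h^{1/2}+|\theta-\theta_0|/h\big).
\]
\end{lem}

\begin{proof}
By Taylor's formula and the symmetry of $K$, $\bar f_\theta(u)$ and $\bar\phi_\theta(u)$ differ from $f_\theta(\theta^Tu)$ and $\phi_\theta(\theta^Tu)$ by $O(h^2)$. Since $m$ is bounded, \eqref{ker} shows that their $j$th derivatives are $O(h^{-j})$. This gives the first assertions.

If $|\theta-\theta_0|\le h$ and $I_\theta(u,u')=1$, then $|\theta_0^T(u-u')|\le ch$, and so $m(u')-m(u)=O(h)$. We therefore gain a factor $h$ by differentiating
\[
\bar g_\theta(u)-m(u)=\E\big[(m(X)-m(u))\kappa_\theta(u,X)\big]\big/\bar f_\theta(u),
\]
which gives $\nabla^2\bar g_\theta=O(h^{-1})$. Now expand $\bar g_\theta-g_\theta$ about $\theta_0$, with a step of length $h^{3/2}$ in any direction. The increment and the quadratic remainder are both $O(h^2)$. Hence $\nabla\bar g_{\theta_0}-D=O(h^{1/2})$, and the last assertion follows from the bound on $\nabla^2\bar g_\theta$.
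\end{proof}

For $j\le2$, (C5) shows that $\nabla^j\kappa_\theta$ is Lipschitz in $(\theta,u)$, and $J\nabla^j\bar g_\theta$ in $\theta$, with constants $O(h^{-4})=O(n)$. This justifies the uses of Lemma \ref{three}(b) below. Put
\[
r=\Big(\frac{\log n}{nh}\Big)^{1/2},\qquad \|\varphi\|_n^2=\Hh[J|\varphi|^2],\qquad \Delta_\theta=\hat g_\theta-\bar g_\theta .
\]
Condition (C8) gives
\begin{equation}\label{rates}
r=o(h^2),\qquad hr=o(n^{-1/2}).
\end{equation}
The linear part of $\Delta_\theta$ is
\[
L_\theta(u)=\int\ell_\theta(u,\xi')\Hh(d\xi'),\qquad \ell_\theta(u,\xi')=\frac{[v'-\bar g_\theta(u)]\,\kappa_\theta(u,u')}{\bar f_\theta(u)} .
\]

\begin{lem}\label{sto}
For $j=0,1,2$, uniformly in $\theta\in\Sigma$,
\[
\|\nabla^j\Delta_\theta\|_n=\Op(rh^{-j}),\qquad \|\nabla^j(\Delta_\theta-L_\theta)\|_n=\Op(r^2h^{-j}).
\]
\end{lem}

\begin{proof}
Apply Lemma \ref{three}(b) to $\varphi(\xi')=\min\{1,(2-|\theta^T(u-u')|/h)_+\}$, indexed by $(\theta,u)$. Since $H\varphi\le ch$ and $\varphi^2\le\varphi$, it gives $(\Hh\varphi-H\varphi)^2\le\op(h)(\Hh\varphi+h)$. Hence $\Hh\varphi=\Op(h)$ uniformly, and so
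\begin{equation}\label{window}
\sup_{\theta\in\Sigma,\,u\in\mathfrak X}\Hh I_\theta(u,\cdot)=\Op(h).
\end{equation}
Let $\hat f_\theta(u)=\Hh\kappa_\theta(u,\cdot)$ and $\hat\phi_\theta(u)=\Hh[v'\kappa_\theta(u,\cdot)]$. By Lemma \ref{three}(b), \eqref{ker} and \eqref{window}, uniformly in $(\theta,u)$,
\begin{align*}
|\nabla^j(\hat f_\theta-\bar f_\theta)(u)|^2&\le\Op(r^2h^{-2j}),\\
|\nabla^j(\hat\phi_\theta-\bar\phi_\theta)(u)|^2&\le\Op(r^2h^{-2j})\Big[1+\frac1h\int v'^2I_\theta(u,u')\,(\Hh+H)(d\xi')\Big].
\end{align*}
The bracket need not be bounded in $u$. However, $I_\theta$ is symmetric, so Fubini's theorem, \eqref{window} and (C2) show that its $\Hh$-integral over $u$ is $\Op(1)$, uniformly in $\theta$. Thus $\|\nabla^j(\hat\phi_\theta-\bar\phi_\theta)\|_n=\Op(rh^{-j})$.

Put $e_\theta=(\hat f_\theta-\bar f_\theta)/\bar f_\theta$. Then
\[
L_\theta=\frac{(\hat\phi_\theta-\bar\phi_\theta)-\bar g_\theta(\hat f_\theta-\bar f_\theta)}{\bar f_\theta},\qquad \Delta_\theta-L_\theta=-\frac{e_\theta}{1+e_\theta}\,L_\theta .
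\]
Leibniz's rule and Lemma \ref{det} give $\sup_\A|\nabla^je_\theta|=\Op(rh^{-j})$ and $\|\nabla^jL_\theta\|_n=\Op(rh^{-j})$. A second use of Leibniz's rule gives both assertions.
\end{proof}

In particular $\hat f_\theta>0$ on $\A$ for all $\theta\in\Sigma$. So $M_n$ is $C^2$ on $\Sigma$ and attains its minimum on the unit sphere.

\subsection{Proofs of Theorems \ref{th1} and \ref{th2}}

Put $\rho_\theta=m-\bar g_\theta$, so that $M_n(\theta)=\|\epsilon+\rho_\theta-\Delta_\theta\|_n^2$. We shall use repeatedly that $\|\epsilon\|_n=\Op(1)$, and that $\epsilon$ times a bounded function of $u$ has $H$-mean zero.

\begin{proof}[Proof of Theorem \ref{th1}]
Use Lemma \ref{sto}, and then Lemma \ref{three}(b) for $J(2\epsilon\rho_\theta+\rho_\theta^2)$. Uniformly in $\theta$,
\[
M_n(\theta)=\|\epsilon+\rho_\theta\|_n^2+\Op(r)=\|\epsilon\|_n^2+H[J\rho_\theta^2]+\Op(r).
\]
Since $M_n(\hat\theta_n)\le M_n(\theta_0)$, it follows that $H[J\rho_{\hat\theta_n}^2]=\Op(h^4+r)=\op(h^2)$. By Lemma \ref{det}, $H[J(g_{\hat\theta_n}-m)^2]=\op(h^2)$ as well. It remains to note that
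\[
H[J(g_\theta-m)^2]\ge c|\theta-\theta_0|^2\qquad\text{for }|\theta|=1,\ \theta^T\theta_0\ge0 .
\]
Near $\theta_0$, put $t=\theta-\theta_0$. The left side is $t^T\Lambda t+O(|t|^3)$, the kernel of $\Lambda$ is spanned by $\theta_0$, and $\theta_0^Tt=-|t|^2/2$. This gives the bound near $\theta_0$. Elsewhere it follows from (C10), continuity and compactness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
\emph{Step 1: the Hessian.} By Theorem \ref{th1} there are numbers $\tau_n=o(h)$ with $\P(|\hat\theta_n-\theta_0|\le\tau_n)\to1$. We have
\[
\tfrac12\nabla^2M_n(\theta)=\Hh[J\nabla\hat g_\theta\nabla\hat g_\theta^T]-\Hh[J(\rho_\theta-\Delta_\theta)\nabla^2\hat g_\theta]-\Hh[J\epsilon\nabla^2\Delta_\theta]-\Hh[J\epsilon\nabla^2\bar g_\theta].
\]
Apply Lemmas \ref{det} and \ref{sto}, uniformly in $|\theta-\theta_0|\le\tau_n$. The first term is $\Lambda+\op(1)$, because $\|\nabla\hat g_\theta-D\|_n=\op(1)$. By Cauchy--Schwarz, the second is $\op(h)\Op(h^{-1})$ and the third is $\Op(r/h^2)$. The fourth is $\Op(h^{-1}\sqrt{\log n/n})$ by Lemma \ref{three}(b). Hence
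\begin{equation}\label{hess}
\sup_{|\theta-\theta_0|\le\tau_n}\big|\tfrac12\nabla^2M_n(\theta)-\Lambda\big|=\op(1).
\end{equation}

\emph{Step 2: the score.} From now on, functions written without the subscript $\theta$ are evaluated at $\theta_0$, and $\bar D=\nabla\bar g_{\theta_0}$. Let $\Psi_n=-\frac12\nabla M_n(\theta_0)$. Since $\|\rho-\Delta\|_n=\Op(h^2)$, Lemma \ref{sto} and \eqref{rates} give
\[
\Psi_n=\Hh[J(\epsilon+\rho-\Delta)(\bar D+\nabla\Delta)]=\Hh[J(\epsilon+\rho)\bar D]+\Hh[J(\epsilon\nabla L-\bar DL)]+\Op(hr).
\]
The second term on the right is $\iint k\,d\Hh\,d\Hh$, where
\[
k(\xi,\xi')=J(u)\big[\epsilon(\xi)\nabla\ell(u,\xi')-\bar D(u)\ell(u,\xi')\big].
\]
We have $H\ell_\theta(u,\cdot)=0$ for every $\theta$, and hence $H\nabla\ell(u,\cdot)=0$. So Lemma \ref{three}(c) applies with $c_n=ch^{-2}=o(\sqrt n)$. It gives $\Psi_n=\Hh\psi_n+\op(n^{-1/2})$, where
\[
\psi_n=J(\epsilon+\rho)\bar D+\bar k,\qquad \bar k(\xi')=-\E\big[J(X)\bar D(X)\ell(X,\xi')\big].
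\]
If $u\in\A$ and $\kappa(u,u')\ne0$, then $v'-\bar g(u)=\epsilon(\xi')+O(h)$ and $\bar D(u)/\bar f(u)=D(u)/f(\theta_0^Tu)+O(h^{1/2})$. Conditioning on $S$ therefore yields
\[
\bar k(\xi')=-\epsilon(\xi')\int p(\theta_0^Tu'+hy)K(y)\,dy+O(h^{1/2})(1+|v'|).
\]
The function $p$ is bounded and $S$ has a density. By Lebesgue's differentiation theorem and dominated convergence, $\psi_n\to\tilde\psi$ in $L^2(H)$. Also $H\psi_n=H[J\rho\bar D]=O(h^2)$ and $H\tilde\psi=0$. Applying Lemma \ref{three}(a) to $\psi_n-\tilde\psi$ and Proposition \ref{prop} to $\tilde\psi$, we obtain
\begin{equation}\label{score}
\Psi_n=H[J\rho\bar D]+\frac1n\sum_{i=1}^n\zeta_i(\tilde\psi)+\op(n^{-1/2}).
\end{equation}

\emph{Step 3: proof of (i).} Let $t=\hat\theta_n-\theta_0$. At a minimum on the sphere, $\frac12\nabla M_n(\hat\theta_n)=z_n\hat\theta_n$ for a scalar $z_n$. Integrating \eqref{hess} along the segment from $\theta_0$ to $\hat\theta_n$ gives
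\[
z_n\hat\theta_n=-\Psi_n+\Lambda t+\op(|t|),
\]
so $z_n=\op(1)$. Multiply by $\Lambda^+$, and use $\Lambda^+\hat\theta_n=\Lambda^+t$ and $\Lambda^+\Lambda t=t+\theta_0|t|^2/2$. We get $t=\Lambda^+\Psi_n+\op(|t|)$, and hence $t=\Lambda^+\Psi_n+\op(|\Lambda^+\Psi_n|)$. Now \eqref{score} gives \eqref{general}.

\emph{Step 4: proof of (ii).} It remains to compute the bias. Let $\mu(s)=\E(X\mid S=s)$, taken bounded, and let $\nu=\mu f$. We have assumed no smoothness of $\mu$, but (C6) supplies enough. Two integrations by parts in each direction give $|\E e^{i\omega^TX}|\le c(1+|\omega|)^{-2}$ for $\omega\in\mathbb{R}^d$. The same bound holds for $\E[Xe^{i\omega^TX}]$. Indeed, on $\mathfrak X$ each coordinate agrees with a smooth compactly supported function, and multiplying by that function convolves the Fourier transform with a rapidly decreasing one.

So the Fourier transforms of $f$ and $\nu$ are $O((1+|\omega|)^{-2})$ on $\mathbb{R}$. Put
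\[
P_x(s)=\mu(s)[f(s-x)-f(s)]-[\nu(s-x)-\nu(s)].
\]
By Plancherel's theorem, for $|x|\le1$ and with norms in $L^2(ds)$,
\begin{equation}\label{planch}
\|P_x\|_2\le c|x|,\qquad \|P_x+P_{-x}\|_2^2\le c\int\frac{\min(1,x^4\omega^4)}{(1+|\omega|)^4}\,d\omega\le c|x|^3 .
\end{equation}

For $u\in\A$ and $s=\theta_0^Tu$, differentiating $\bar g_\theta$ and conditioning on $S$ gives
\[
\bar D(u)=\int_{-1}^1A_n(s,y)\big[uf(s-hy)-\nu(s-hy)\big]dy,
\]
where
\[
A_n(s,y)=\frac{[g(s-hy)-\bar g(u)]K'(y)}{h\bar f(u)}=-\frac{g'(s)}{f(s)}\,yK'(y)+O(h).
\]
Note that $\bar g$, $\bar f$ and $\rho$ depend on $u$ only through $s$. The bracket in the integral equals $[u-\mu(s)]f(s-hy)+P_{hy}(s)$. Therefore
\begin{equation}\label{Dbar}
\bar D(u)=a_n(s)[u-\mu(s)]+b_n(s),\qquad b_n(s)=\int_{-1}^1A_n(s,y)P_{hy}(s)\,dy,
\end{equation}
with a scalar $a_n(s)=g'(s)+O(h)$, since $-\int yK'(y)\,dy=1$. As $yK'(y)$ is even and $f$ is bounded, \eqref{planch} and Minkowski's inequality give $\E[J(X)|b_n(S)|^2]=O(h^3)$. Letting $n\to\infty$ in \eqref{Dbar}, we find that $D=g'(S)[X-\mu(S)]$ a.s.\ on $\{X\in\A\}$. Thus
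\begin{equation}\label{p}
p(S)=g'(S)\operatorname{Cov}(J(X),X\mid S),
\end{equation}
where both sides are read as zero when $\P(X\in\A\mid S)=0$.

Under \eqref{bal}, this gives $\tilde\psi=\psi$. Moreover, the first term of \eqref{Dbar} then contributes nothing to $H[J\rho\bar D]$, so
\[
H[J\rho\bar D]=\E[J(X)\rho(X)b_n(S)]=O(h^2\cdot h^{3/2}).
\]
This is $o(n^{-1/2})$ because $nh^7\to0$. Hence \eqref{claim} holds, and the central limit theorem gives the normal limit.

\emph{Step 5: proof of (iii).} If \eqref{claim} holds, then \eqref{general} forces $\beta_n=O(n^{-1/2})$. Subtracting the two expansions gives
\[
\sqrt n\,\beta_n+n^{-1/2}\sum_i\Lambda^+\zeta_i(\tilde\psi-\psi)=\op(1).
\]
Since $\beta_n$ is nonrandom, the central limit theorem shows that the summands have variance zero. By \eqref{var}, $\epsilon\,\Lambda^+p(S)=0$ a.s. As $p\perp\theta_0$ and $\E(\epsilon^2\mid X)>0$, we get $p(S)=0$ a.s.\ on $\{X\in\A\}$. By \eqref{p} and $g'(S)\ne0$, the covariance in \eqref{bal} vanishes a.s.\ where $\P(X\in\A\mid S)>0$. Elsewhere it vanishes trivially.
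\end{proof}

\end{document}
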